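\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\network}[2]{%
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=3pt}]
\node[v] (a) at (0,0) {};
\node[v] (b) at (2,0.6) {};
\node[v] (c) at (2,-0.6) {};
\draw[->] (-0.7,0) node[left] {$x,y,z$} -- (a);
\draw[->,dashed] (a) -- node[above] {$p$} (b);
\draw[->,dashed] (a) -- node[below] {$q$} (c);
\draw[->] (2,1.2) node[above] {$x$} -- (b);
\draw[->] (2,-1.2) node[below] {$#1$} -- (c);
\draw[->] (b) -- (2.8,0.6) node[right] {$y$};
\draw[->] (c) -- (2.8,-0.6) node[right] {$z$};
\node at (0,-1.5) {(#2)};
\end{tikzpicture}}

\title{A short proof of Vereshchagin's theorems\\ on information disclosure}
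\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who holds strings $x,y,z$ writes one public message to each of two receivers. The first receiver has $x$ and must recover $y$. The second must recover $z$, and has $x$ in one network and $y$ in the other. Vereshchagin proved that in each network, for some $x,y,z$, messages of nearly minimal Kolmogorov complexity cannot minimize the information disclosed about $x,y,z$, and likewise for the information disclosed about $x$. His four theorems are proved by four dynamic constructions. We derive all of them, with the same or better bounds, from one short counting lemma, in which $x$ consists of the leading bits of the size of an enumerable set.
\end{abstract}

\section{Introduction}\label{s1}

Suppose that a sender holds three binary strings $x,y,z$ and can write a message $p$ to one receiver and a message $q$ to another. The first receiver has $x$ and must recover $y$. The second has a string $w$ and must recover $z$. We consider the cases $w=x$ and $w=y$ (Fig.~\ref{f1}). Keeping the labels of~\cite{ver}, we call them the networks (e) and (f).

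\begin{figure}[ht]
\begin{center}
\network{w=x}{e}\qquad\qquad\network{w=y}{f}
\end{center}
\caption{The two networks}\label{f1}
\end{figure}

Both messages are seen by an eavesdropper, so the sender would like to keep four quantities small. Two of them are the Kolmogorov complexities $C(p)$ and $C(q)$. The third is the \emph{total disclosure} $C(p,q)$; for messages computed from $x,y,z$, this is the information they carry about that triple. The fourth is the \emph{private disclosure} $C(p,q)-C(p,q|x)$, the information they carry about~$x$.

Disclosure over a single channel was studied by An.~Muchnik~\cite{crypto}, and networks with two receivers by Vereshchagin~\cite{ver}. The main results of~\cite{ver} concern the networks (e) and (f). They give the minimal values of the four quantities and show that, for some $x,y,z$, the minima of $C(p)$ and $C(q)$ cannot be attained together with the minimum of the total disclosure; the same holds for the private disclosure.

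The difficult part consists of four impossibility theorems, one for each network and each kind of disclosure \cite[Theorems 3, 4, 6, 7]{ver}.\footnote{Theorem numbers and comparisons refer to the arXiv version of~\cite{ver}.} The only earlier proofs known to us are the original ones. Each of them follows the approximations to $C$ from above and replaces a candidate triple whenever an invariant fails. One then has to bound the number of replacements, make sure that the supply of short descriptions lasts, and solve a system of inequalities for the parameters.

We define one triple directly and use it for both networks and both kinds of disclosure. We count, for all possible inputs of a receiver at once, the ways in which a short message can be decoded, and add the number of simple pairs of messages. Then we cut the binary notation of the sum in two. The first part is $x$, and the second part is a description of $y,z$ relative to $x$. No candidates, invariants or allocation of descriptions are needed.

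This gives the following results, in which $\eps$ bounds both the advice needed by each receiver and the excess of $C(p)$ and $C(q)$ over their minima.
\begin{itemize}
\item For some strings of length $5\eps+O(1)$, the total disclosure exceeds its minimum by at least $\eps-O(1)$ in both networks. This contains Theorems 3 and 6 of~\cite{ver}.
\item For every $l$ and some strings of length $9\eps+l+O(1)$, the private disclosure is at least $l+\eps-O(1)$ in both networks, while its minimum is zero (with logarithmic accuracy). This contains Theorem 4 of~\cite{ver} and strengthens its Theorem 7.
\item A variant of the same argument yields a gap of about $\eps$ in the private disclosure already for strings of length $5\eps+O(\log\eps)$.
\end{itemize}

Several ingredients are not ours. The two counting estimates in our lemma are adapted from~\cite[Lemma~3]{ver}, and in the proof of~\cite[Theorem~3]{ver} the string $x$ already serves as a counter of simple pairs of messages. Choosing the first uncovered pair and describing it by the total size of several enumerable sets comes from Muchnik's argument on common information; see~\cite{common} and~\cite[Chapter~11]{SUV}. Leading bits of such sizes are a standard tool of algorithmic statistics~\cite{GTV,VS}. Our contribution is to count over all inputs simultaneously and to take the input itself from the resulting number.

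Section~\ref{s2} lists the facts on complexity that we use. Section~\ref{s3} gives the definitions and, for completeness, derives the minimal values. The impossibility theorems are proved in Section~\ref{s4}; their proofs use neither theorem of Section~\ref{s3}.

\section{Preliminaries}\label{s2}

Strings are binary, $|u|$ is the length of $u$, and $[u,v]$ is a fixed computable encoding of pairs. The size of a set $A$ is $\#A$, and logarithms are binary. We fix an optimal programming language $U$. If $U(s,u)=v$, then $s$ is a \emph{program for $v$ relative to $u$}, and $C(v|u)$ is the least length of such a program. For empty $u$ we write $C(v)$. Brackets of pairs are omitted inside $C$. Constants hidden in $O(\cdot)$ depend only on $U$ and the encoding.

We need the following standard facts (see~\cite{SUV}):
\begin{itemize}
\item for all $u$ and $i$, fewer than $2^i$ strings $v$ satisfy $C(v|u)<i$;
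\item the relation $C(v|u)<i$ is computably enumerable;
\item $C(F(s,u)|u)\le |s|+O(1)$ for a fixed partial computable $F$, whenever $F(s,u)$ is defined;
\item $C(u,v|t)\le C(u|t)+C(v|u,t)+O(\log (C(u|t)+2))$.
\end{itemize}

\section{The two networks: definitions and previous results}\label{s3}

\subsection{Main definitions}

Throughout, $w$ means $x$ in the network (e) and $y$ in the network (f). In this section $n\ge2$ bounds the lengths of the given strings. The first two definitions follow~\cite{ver}.

\begin{definition}
A pair $(p,q)$ is an \emph{$\eps$ information transmission} if each of $C(y|p,x)$, $C(z|q,w)$, $C(p|x,y,z)$, $C(q|x,y,z)$ is below $\eps$.
\end{definition}

\begin{definition}
A function $f(x,y,z)$ is the \emph{minimal value} of a quantity $g(p,q,x,y,z)$ if, for all $x,y,z$, every $\eps$ information transmission has $g\ge f-O(\eps+\log n)$, and some $O(\log n)$ information transmission of length $O(n)$ has $g\le f+O(\log n)$.
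\end{definition}

\begin{definition}
A pair $(p,q)$ is \emph{$\eps$-economical} if
\[
C(y|p,x)<\eps,\quad C(z|q,w)<\eps,\quad C(p)<C(y|x)+\eps,\quad C(q)<C(z|w)+\eps.
\]
\end{definition}

Every pair that meets the hypotheses of one of the four impossibility theorems of~\cite{ver} is $\eps$-economical in the corresponding network. As in those theorems, $p$ and $q$ need not be simple relative to $x,y,z$.

\subsection{The minimal values and An.~Muchnik's theorem}

As in~\cite{ver}, one upper bound relies on the following theorem (see also~\cite[Theorem~4]{MRS}).

\begin{theorem}[\cite{codes}]\label{muchnik}
For all strings $a,u,v$ of length at most $n$ there is a string $s$ of length at most $\max\{C(a|u),C(a|v)\}+1$ such that $C(s|a)$, $C(a|s,u)$ and $C(a|s,v)$ are $O(\log n)$.
\end{theorem}

\begin{theorem}[\cite{ver}]\label{minima}
Let $M=\max\{C(y,z|x),C(z|w)\}$. In both networks the minimal values of $C(p)$, $C(q)$, the total disclosure and the private disclosure are, respectively,
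\[
C(y|x),\qquad C(z|w),\qquad M,\qquad M-C(y,z|x).
\]
\end{theorem}

In the network (e) the last two values are $C(y,z|x)$ and $0$, up to $O(1)$.

\begin{proof}
Consider an $\eps$ information transmission and ignore terms $O(\eps+\log n)$. The receivers can decode, so $C(p)\ge C(y|x)$ and $C(p,q)\ge C(q)\ge C(z|w)$. Given $x$, the pair $p,q$ yields $y$, hence $w$, hence $z$. Conversely, given $x$, the pair $y,z$ yields $p,q$. Thus $C(p,q|x)=C(y,z|x)$. It follows that $C(p,q)\ge M$ and that the private disclosure equals $C(p,q)-C(y,z|x)$. So it remains to attain the first three values.

For the first two, take shortest programs for $y$ relative to $x$ and for $z$ relative to $w$, choosing those that appear first when all programs are run in parallel. They are determined by $x,y,z$ and their lengths. For the third, let $p=q=s$, where $s$ is given by Theorem~\ref{muchnik} for $[y,z],x,w$. In both networks $\max\{C(y,z|x),C(y,z|w)\}=M+O(1)$, so $C(p,q)\le M+O(1)$.
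\end{proof}

\section{Main results}\label{s4}

\subsection{One triple for the networks of Fig.~\ref{f1}(e,f)}

The whole construction is contained in the next lemma.

\begin{lemma}\label{main}
For all natural $n,k$ there are strings $x,y,z$ of length $n$ with
\[
C(y,z|x)\le n+2k+O(1)
\]
such that, for $w=x$ as well as for $w=y$, all strings $p,q$ with
\begin{equation}\label{hyp}
C(y|p,x)<k,\quad C(z|q,w)<k,\quad C(p)<n+k,\quad C(q)<n+k
\end{equation}
satisfy
\[
C(p,q)\ge 2n-2k-2,\qquad C(p,q|x)\le n+6k+O(1).
\]
\end{lemma}

\begin{proof}
\emph{The string $x$.} The sets
\begin{align*}
E&=\{(u,p,v) : |u|=|v|=n,\ C(p)<n+k,\ C(v|p,u)<k\},\\
S&=\{(p,q) : C(p,q)<2n-2k-2\}
\end{align*}
can be enumerated given $n$ and $k$. We have $\#E<2^n\cdot2^{n+k}\cdot2^k$ and $\#S<2^{2n-2k-2}$. So the number $N=\#E+\#S$ can be written with exactly $2n+2k+1$ binary digits, leading zeros allowed. Split this notation as
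\[
xr,\qquad |x|=n,\quad |r|=n+2k+1.
\]
From $x$ and $r$ we can compute the complete lists of $E$ and $S$: we read $n,k$ off the lengths and enumerate both sets until $N$ elements in total have appeared.

\emph{The strings $y,z$.} Say that $(p,q)$ \emph{covers} a pair $(y,z)$ of $n$-bit strings if $E$ contains $(x,p,y)$ and at least one of $(x,q,z)$, $(y,q,z)$. One pair $(p,q)$ covers fewer than $2^k\cdot 2^{k+1}=2^{2k+1}$ of the $2^{2n}$ pairs $(y,z)$. This has two consequences.
\begin{itemize}
\item Fewer than half of all $(y,z)$ are covered by a member of $S$, since $\#S\cdot2^{2k+1}<2^{2n-1}$.
\item Fewer than half of all $(y,z)$ are covered more than $2^{4k+2}$ times. Indeed, fewer than $2^{2n+2k}$ pairs $(p,q)$ cover anything, so there are fewer than $2^{2n+4k+1}=2^{2n-1}\cdot2^{4k+2}$ coverings in all.
\end{itemize}
Let $(y,z)$ be the lexicographically first pair of neither kind.

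\emph{The bounds.} The pair $(y,z)$ is computable from $x$ and $r$, so $C(y,z|x)\le n+2k+O(1)$. A pair $(p,q)$ satisfying~\eqref{hyp} covers $(y,z)$. Hence it is not in $S$, that is, $C(p,q)\ge2n-2k-2$. Moreover, given $x$, it is described by $r$ followed by its index among the pairs covering $(y,z)$, written with exactly $4k+2$ bits. This description has length $n+6k+3$. It needs no separator, since its length and $n=|x|$ determine $k$.
\end{proof}

To apply the lemma, fix an integer constant $c\ge1$ so large that, for all strings $s,u,a,b$,
\begin{equation}\label{const}
\begin{gathered}
C(s|u)<|s|+c,\qquad C(s,s)<|s|+c,\\
U(s,u)=[a,b]\ \Longrightarrow\ C(a|s,u)<c\ \text{ and }\ C(b|s,u)<c.
\end{gathered}
\end{equation}
From now on $k=\eps+c$. For strings of length $n$ both $C(y|x)$ and $C(z|w)$ are below $n+c$, so \emph{every $\eps$-economical pair satisfies}~\eqref{hyp}. Only $n$ remains to be chosen.

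\subsection{Total disclosure in the networks of Fig.~\ref{f1}(e,f)}

\begin{theorem}\label{total}
For every natural $\eps$ there are strings $x,y,z$ of length $5\eps+O(1)$ such that, in both networks, every $\eps$-economical pair satisfies
\[
C(p,q)\ge\max\{C(y,z|x),C(z|w)\}+\eps-O(1).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{main} with $n=5k$. Then $C(p,q)\ge8k-2$, whereas $C(y,z|x)\le7k+O(1)$ and $C(z|w)\le5k+O(1)$.
\end{proof}

For $w=y$ this is Theorem 6 of~\cite{ver}. For $w=x$ it is Theorem 3 of~\cite{ver}, with the length $8\eps+O(1)$ lowered to the value $5\eps+O(1)$ announced in Remark 1 there.

\subsection{Private disclosure in the networks of Fig.~\ref{f1}(e,f)}

\begin{theorem}\label{private}
For all natural $\eps,l$ there are strings $x,y,z$ of length $9\eps+l+O(1)$ with
\[
C(z|y)-C(y,z|x)\le O(1)
\]
such that, in both networks, every $\eps$-economical pair satisfies
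\[
C(p,q)-C(p,q|x)\ge l+\eps-O(1).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{main} with $n=9k+l$. Then
\[
C(p,q)-C(p,q|x)\ge n-8k-O(1)=l+k-O(1).
\]
For the other inequality, note that every pair satisfying~\eqref{hyp} has complexity at least $2n-2k-2\ge n+k$. Suppose that $[y,z]$ had a program $s$ relative to $x$ with $|s|<n$. By~\eqref{const}, the pair $(s,s)$ would satisfy~\eqref{hyp} with $w=x$ and have complexity below $n+k$, which is impossible. Hence $C(y,z|x)\ge n>C(z|y)-c$.
\end{proof}

For $w=x$ and $l=0$ we get Theorem 4 of~\cite{ver}. For $w=y$ we get Theorem 7 of~\cite{ver}, where the two bounds are the weaker $l+O(1)$ and $l+\eps-O(\log l)$. All four impossibility theorems are now proved.

As a supplement, we show that counting the covering pairs separately for each complexity raises the gap from one ninth of the length to about one fifth.

\begin{theorem}\label{sharper}
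For every natural $\eps\ge2$ there are strings $x,y,z$ of length $5\eps+O(\log\eps)$ with $C(z|y)-C(y,z|x)\le O(1)$ such that, in both networks, every $\eps$-economical pair satisfies $C(p,q)-C(p,q|x)\ge\eps$.
\end{theorem}

\begin{proof}
Let $n\ge5k$. Choose an integer $L$ with $0\le L-2n-2k\le O(\log n)$ such that $C(p),C(q)<n+k$ implies $C(p,q)\le L$. In the proof of Lemma~\ref{main}, replace $S$ by the set of triples $(p,q,i)$ with $C(p,q)\le i\le L$. Now $N$ can be written with $L+3$ digits, so $|x|=n$ and $|r|=n+2k+O(\log n)$. Both lists are computable from $x,r,k,L$.

For each $i=0,\dots,L$, the pairs of complexity at most $i$ produce fewer than $2^{i+2k+2}$ coverings. Hence the fraction of $(y,z)$ covered by at least
\[
T_i=(L+1)\,2^{i+2k+2-2n}
\]
such pairs is below $1/(L+1)$. Let $(y,z)$ be the first pair for which this happens for no $i$. If $(p,q)$ satisfies~\eqref{hyp} and $i=C(p,q)$, then $(p,q)$ lies in a list of fewer than $T_i$ pairs that is computable from $x,r,k,L,i$. Thus $T_i>1$ and $C(p,q|x)\le|r|+\log T_i+O(\log n)$. In other words,
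\[
C(p,q)\ge2n-2k-O(\log n),\qquad C(p,q)-C(p,q|x)\ge n-4k-O(\log n).
\]
Take $n=5k+\lceil d\log k\rceil$ with a large enough constant $d$. Then the second bound is at least $k\ge\eps$. The first is at least $n+k$, which gives $C(y,z|x)\ge n>C(z|y)-c$ exactly as in the proof of Theorem~\ref{private}.
\end{proof}

\section{Open questions}

1) Can the length $5\eps+O(\log\eps)$ in Theorem~\ref{sharper} be replaced by $5\eps+O(1)$, as in Theorem~\ref{total}?

2) Our string $x$ is defined through halting computations. Can a gap linear in the length also be obtained for typical points of an explicit algebraic variety over a finite field? For non-extractable common information, incident points and lines provide such an example~\cite{common}.

\end{document}
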